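# THE SELF-ADAPTIVE SUBGRADIENT EXTRAGRADIENT METHOD IN EUCLIDEAN SPACES: A COUNTEREXAMPLE AND A SHORT CONVERGENCE PROOF FOR TWO CORRECTED VERSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gibali [9, Theorem 3.11] states that a subgradient extragradient method with backtracking converges for every solvable variational inequality in $\mathbb{R}^n$ whose mapping is continuous and pseudo-monotone. As printed, the statement is false, even for a strongly monotone linear mapping of the plane. We prove that it holds, with the same assumptions and conclusion, once one line of the algorithm is changed: either the line search test or the length of the second step. The same proof covers the unchanged algorithm on every run that satisfies an additional step size inequality. The simplification comes from a single lemma: if trial steps tending to zero are rejected along a convergent sequence of points, then the limit is a solution. This lemma both terminates the line search and settles the case of vanishing step sizes.

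**KEYWORDS:** Variational inequality; Subgradient extragradient method; Backtracking; Fejér monotonicity

**AMS Subject Classification:** 65K15, 90C25.

## 1. INTRODUCTION

Given a non-empty, closed and convex set $C\subseteq\mathbb{R}^n$ and a mapping $\mathcal F:\mathbb{R}^n\to\mathbb{R}^n$, the Variational Inequality Problem (VIP) asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),w-x^*\rangle\ge 0\quad\text{for all } w\in C. \tag{1.1}$$

We write $\mathrm{SOL}(C,\mathcal F)$ for the set of such points.

The extragradient method of Korpelevich [14] and Antipin [1] projects onto $C$ twice per iteration. The Subgradient Extragradient Method (SEM) of Censor, Gibali and Reich [4] makes the second projection explicit by using a half-space that contains $C$. In both methods the step size is tied to a Lipschitz constant of $\mathcal F$. Gibali [9] proposed to select it by backtracking, with a test on an inner product. The main result of that paper, Theorem 3.11, asserts convergence whenever $\mathcal F$ is continuous and pseudo-monotone and a solution exists.

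**That assertion is false as printed.** For every choice of the parameters, Example 4.1 gives a strongly monotone linear mapping for which the iterates are unbounded. We therefore prove it after a correction of the algorithm, keeping its assumptions, its conclusion, the arbitrary starting point and the whole range of parameters. Either of two changes suffices:

- replace the inner product test by a test on norms; or
- keep the test and rescale the second step.

For the unchanged algorithm we prove convergence under the additional inequality (3.10), on which the proof in [9] relies.

Both changes come from earlier work. The test on norms goes back to Khobotov [13], and Denisov, Semenov and Chabak [6] studied the SEM with backtracking for non-Lipschitz monotone mappings. The rescaling belongs to the projection and contraction methods of He [11], Sun [16] and Solodov and Tseng [15]. Dong, Jiang and Gibali [7] brought it into the SEM, for monotone Lipschitz mappings and the test on norms.

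Apart from the counterexample, our contribution is a shorter proof. The backtracking analyses for continuous mappings that we know deal with small steps twice: once to show that the search ends, and again to handle step sizes that tend to zero. For the first task, [9] uses a monotonicity lemma of Gafni and Bertsekas [8] and separates feasible from infeasible iterates. Dang and Lan [5] discuss the role of that lemma in earlier methods, and related properties of resolvents are used in [17, 3]. Here both tasks are done by Lemma 3.6, which uses only continuity and the inequality that characterizes a projection.

Section 2 lists the facts about projections that we use. Section 3 contains the algorithm and the complete convergence proof, and Section 4 contains the counterexample.

## 2. PRELIMINARIES

Let $D\subseteq\mathbb{R}^n$ be non-empty, closed and convex, and let $P_D(z)$ be the point of $D$ nearest to $z$. We quote two standard facts; see [10, Section 3]. First, $P_D$ is continuous. Second, $v=P_D(z)$ if and only if

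$$v\in D\quad\text{and}\quad\langle z-v,\,w-v\rangle\le 0\ \text{ for all } w\in D. \tag{2.1}$$

With $D=C$, $z=x-\alpha\mathcal F(x)$ and $v=x$, this shows that for each $\alpha>0$,

$$x\in \mathrm{SOL}(C,\mathcal F)\iff x=P_C(x-\alpha\mathcal F(x)). \tag{2.2}$$

No other result from the literature enters the proofs.

## 3. THE ALGORITHM

Fix $\varepsilon\in(0,1)$. A *trial* is a pair $(x,\alpha)$ with $x\in\mathbb{R}^n$ and $\alpha>0$. With $y=P_C(x-\alpha\mathcal F(x))$, we consider two tests for accepting it:

$$\alpha\langle x-y,\mathcal F(x)-\mathcal F(y)\rangle\le(1-\varepsilon)\|x-y\|^2, \tag{3.1}$$

$$\alpha\|\mathcal F(x)-\mathcal F(y)\|\le(1-\varepsilon)\|x-y\|. \tag{3.2}$$

By the Cauchy–Schwarz inequality, a trial that fails (3.1) also fails (3.2).

**Algorithm 3.1. The self-adaptive SEM and two corrected versions**

**Step 0:** Take $x^0\in\mathbb{R}^n$, $\alpha_{-1}>0$, $\beta\in(0,1)$ and one of the versions in the table below. Put $k=0$.

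**Step 1:** Let $\alpha_k$ be the first of the numbers $\alpha=\alpha_{k-1},\,\alpha_{k-1}\beta,\,\alpha_{k-1}\beta^2,\dots$ for which $(x^k,\alpha)$ passes the test. Put

$$y^k=P_C(x^k-\alpha_k\mathcal F(x^k)).$$

**Step 2:** Stop if $y^k=x^k$. If not, put

$$T_k=\{w\in\mathbb{R}^n\mid\langle x^k-\alpha_k\mathcal F(x^k)-y^k,\,w-y^k\rangle\le0\},$$

$$x^{k+1}=P_{T_k}\big(x^k-\rho_k\alpha_k\mathcal F(y^k)\big), \tag{3.3}$$

increase $k$ by one and go to Step 1.

| Version | Test | Multiplier $\rho_k$ |
|---|---|---|
| Original, as in [9] | (3.1) | $1$ |
| A | (3.2) | $1$ |
| B | (3.1) | $\langle x^k-y^k,d^k\rangle/\Vert d^k\Vert^2$ |

Here and below,

$$d^k:=x^k-y^k-\alpha_k\big(\mathcal F(x^k)-\mathcal F(y^k)\big). \tag{3.4}$$

**Remark 3.2.** For the accepted trial, (3.1) can be written as

$$\langle x^k-y^k,d^k\rangle\ge\varepsilon\|x^k-y^k\|^2. \tag{3.5}$$

So in Version B we have $d^k\ne0$ and $\rho_k>0$ whenever $x^k\neq y^k$. Computing $\rho_k$ requires no further projection or evaluation of $\mathcal F$.

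Our assumptions are exactly Conditions 3.4–3.6 of [9].

**Condition 3.3.** $\mathrm{SOL}(C,\mathcal F)\neq\emptyset$.

**Condition 3.4.** $\langle\mathcal F(y),y-x^*\rangle\ge0$ whenever $y\in C$ and $x^*\in\mathrm{SOL}(C,\mathcal F)$.

**Condition 3.5.** $\mathcal F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous.

Condition 3.4 is the form of pseudo-monotonicity assumed in [9]. It holds for every mapping that is monotone, or pseudo-monotone in the usual sense, on $C$.

### 3.1. Convergence of the algorithm

We begin with the lemma on rejected trials. Its points need not be iterates and need not lie in $C$.

**Lemma 3.6.** *Assume Condition 3.5. Let $(u^j,t_j)$ be trials, each failing (3.1) or (3.2), with $u^j\to u$ and $t_j\to0$. Then $u\in\mathrm{SOL}(C,\mathcal F)$.*

*Proof.* Put $v^j=P_C(u^j-t_j\mathcal F(u^j))$, so that $v^j\to P_C(u)$. Each trial fails (3.2), that is,

$$(1-\varepsilon)\,\frac{\|u^j-v^j\|}{t_j}<\|\mathcal F(u^j)-\mathcal F(v^j)\|. \tag{3.6}$$

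The right-hand side is bounded and $t_j\to0$, so $u^j-v^j\to0$. Hence $v^j\to u$ and $u\in C$. But then the right-hand side tends to zero, so $(u^j-v^j)/t_j\to0$. By (2.1), for every $w\in C$,

$$\Big\langle\mathcal F(u^j)-\frac{u^j-v^j}{t_j},\;w-v^j\Big\rangle\ge0.$$

In the limit, $\langle\mathcal F(u),w-u\rangle\ge0$. □

**Corollary 3.7.** *Assume Condition 3.5. In every version, Step 1 ends after finitely many trials, and the algorithm can stop only at a solution.*

*Proof.* If all trials at $x^k$ failed, Lemma 3.6 with $u^j=x^k$ would make $x^k$ a solution. By (2.2), however, every trial at a solution has $y=x$ and passes both tests. The second claim is immediate from (2.2). □

The next estimate is a condensed form of the computation in [7, Lemma 3.3].

**Lemma 3.8.** *Assume Condition 3.4 and let $x^*\in\mathrm{SOL}(C,\mathcal F)$. In every version, each step (3.3) satisfies*

$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ \ge\ \Delta_k:=2\rho_k\langle x^k-y^k,d^k\rangle-\rho_k^2\|d^k\|^2. \tag{3.7}$$

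*Proof.* Drop the index $k$ and write $x^+=x^{k+1}$. By (2.1), $C\subseteq T$, so $x^*\in T$. We have

$$\langle x-x^+,x^+-x^*\rangle\ \ge\ \rho\alpha\langle\mathcal F(y),x^+-x^*\rangle\ \ge\ \rho\alpha\langle\mathcal F(y),x^+-y\rangle\ \ge\ \rho\langle d,x^+-y\rangle. \tag{3.8}$$

The first inequality is (2.1) for $P_T$, and the second is Condition 3.4. The third says that $x^+\in T$, because $x-\alpha\mathcal F(x)-y=d-\alpha\mathcal F(y)$. Therefore

$$\begin{aligned}\|x-x^*\|^2-\|x^+-x^*\|^2&=\|x-x^+\|^2+2\langle x-x^+,x^+-x^*\rangle\\&\ge\|x-x^+\|^2+2\rho\langle d,x^+-y\rangle\\&=\|x-x^+-\rho d\|^2+\Delta,\end{aligned} \tag{3.9}$$

which gives (3.7). □

We can now prove the corrected form of [9, Theorem 3.11].

**Theorem 3.9.** *Assume Conditions 3.3–3.5. Then each of Versions A and B of Algorithm 3.1 either stops at a solution or generates sequences $\{x^k\}$ and $\{y^k\}$ with a common limit $\hat x\in\mathrm{SOL}(C,\mathcal F)$.*

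*The same convergence holds for every infinite run of the original version that satisfies*

$$\limsup_{k\to\infty}q_k<1,\qquad\text{where } q_k:=\frac{\alpha_k\|\mathcal F(x^k)-\mathcal F(y^k)\|}{\|x^k-y^k\|}. \tag{3.10}$$

*Proof.* By Corollary 3.7 we need only consider infinite runs. Version A satisfies (3.10), since $q_k\le1-\varepsilon$. From (3.4) and (3.5),

$$\Delta_k=(1-q_k^2)\|x^k-y^k\|^2\ \text{ if }\rho_k=1,\qquad \Delta_k\ge\frac{\varepsilon^2\|x^k-y^k\|^4}{\|d^k\|^2}\ \text{ in Version B}. \tag{3.11}$$

Thus $\Delta_k\ge0$ for all large $k$. By Lemma 3.8, $\|x^k-x^*\|$ is eventually non-increasing for each solution $x^*$. Since a solution exists, $\{x^k\}$ is bounded and $\Delta_k\to0$. By continuity and $\alpha_k\le\alpha_{-1}$, the sequences $\{y^k\}$ and $\{d^k\}$ are bounded too, and (3.11) gives $x^k-y^k\to0$.

Next, some cluster point $\hat x$ of $\{x^k\}$ is a solution.

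(i) If $\alpha_k$ is eventually equal to a constant $\alpha>0$, then every cluster point satisfies $\hat x=P_C(\hat x-\alpha\mathcal F(\hat x))$, because $x^k-y^k\to0$. Now use (2.2).

(ii) Otherwise the first trial $(x^k,\alpha_{k-1})$ fails for infinitely many $k$. For these $k$ we have $\alpha_k\le\beta\alpha_{k-1}$, so the non-increasing sequence $\{\alpha_k\}$ tends to zero. Apply Lemma 3.6 to a subsequence of these trials along which $x^k$ converges.

As $\hat x$ is a solution, $\|x^k-\hat x\|$ is eventually non-increasing. It has a subsequence tending to zero, so $x^k\to\hat x$, and then also $y^k\to\hat x$. □

**Remark 3.10.** Passing to the limit in a failed test is a classical device. It is applied to vanishing step sizes by Tseng [17, Theorem 3.4] and by Briceño-Arias and Davis [2], and termination of a search is proved by contradiction in, for example, [12, Lemma 4.4]. Selecting the indices at which the step size drops follows [15, 9]; see also [18, Lemma 4.3].

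The saving in Lemma 3.6 comes from using (3.6) twice. The first use shows that $u\in C$ and $u^j-v^j\to0$, so neither fact has to be supplied by the algorithm. One statement then applies both to a fixed, possibly infeasible, point and to a subsequence of iterates. This removes the separate termination argument, the distinction between $x^k\in C$ and $x^k\notin C$, and every comparison of projections at different step sizes, such as the lemma of [8].

## 4. EXAMPLES

The iterates in this section are computed exactly. We identify $\mathbb{R}^2$ with the complex plane, so that $\langle z,\lambda z\rangle=(\operatorname{Re}\lambda)|z|^2$ for all complex $z$ and $\lambda$.

**Example 4.1. Failure of the original version.** Let $\alpha_{-1}>0$ and $\varepsilon,\beta\in(0,1)$ be arbitrary. Take

$$C=\mathbb{R}^2,\qquad\mathcal F(x)=\frac{\lambda x}{\alpha_{-1}},\qquad\text{where }\lambda\ne0,\quad 0\le\operatorname{Re}\lambda\le1-\varepsilon.$$

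This mapping is linear and monotone, and $\mathrm{SOL}(C,\mathcal F)=\{0\}$. Hence Conditions 3.3–3.5 hold.

For $\alpha=\alpha_{-1}$, the left-hand side of (3.1) equals $(\operatorname{Re}\lambda)|x-y|^2$. So the first trial always passes, and $\alpha_k=\alpha_{-1}$ for all $k$. Moreover $T_k=\mathbb{R}^2$, and the original version gives

$$y^k=(1-\lambda)x^k,\qquad x^{k+1}=(1-\lambda+\lambda^2)x^k,\qquad q_k=|\lambda|. \tag{4.1}$$

Let $x^0\neq0$.

(a) For $\lambda=i$ we get $x^{k+1}=-ix^k$. The algorithm never stops, and the iterates have period four. Since $q_k=1$, the strict inequality in (3.10) cannot be replaced by a non-strict one.

(b) For $\lambda=1-\varepsilon+2i$ the mapping is strongly monotone. Since $|\lambda|>2$,

$$|1-\lambda+\lambda^2|\ge|\lambda|^2-|\lambda|-1>1,$$

and $\|x^k\|\to\infty$.

Each case contradicts [9, Theorem 3.11]. The argument there breaks down in the passage from its inequality (3.30) to (3.31). That step needs a bound on $q_k$, whereas the test (3.1) controls only the component of $\mathcal F(x^k)-\mathcal F(y^k)$ along $x^k-y^k$.

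**Example 4.2. The corrected versions on the same problem.** Take $\lambda=i$ and $x^0\ne0$ in Example 4.1. Version A selects $\alpha_k=s\alpha_{-1}$ for all $k\ge0$, where $s$ is the largest of $\beta,\beta^2,\dots$ not exceeding $1-\varepsilon$. Then

$$|x^{k+1}|^2=(1-s^2+s^4)|x^k|^2.$$

Version B keeps $\alpha_k=\alpha_{-1}$ and has $\rho_k=\tfrac12$, so $x^{k+1}=\tfrac{1-i}{2}\,x^k$. Both sequences converge linearly to the solution.
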